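# The affine hull of the DR-AOV polytope with few spare slots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertero and Marenco described the affine hull of the DR-AOV polytope for routing and spectrum allocation by equations with coefficients $0,\pm1$. Their description requires $2\Delta$ spare slots, where $\Delta$ is the largest demand volume. We determine how large the coefficients must be, in the worst case, below this threshold. For $n$ demands and between $\Delta$ and $2\Delta-1$ spare slots, the answer is $n^{(1/2+o(1))n^2}$, and the lower bound is attained by instances in which exactly one equation is missing from their system. With fewer than $\Delta$ spare slots, the coefficients are unbounded already for four demands. We also show that, between $\Delta$ and $2\Delta-1$ spare slots, deciding the parity of the dimension is $\Theta_2^p$-complete, even if the minimum number of slots and the mandatory conflicts are given. All lower bounds hold for acyclic networks and equal volumes.

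*Keywords:* routing and spectrum allocation; integer programming; affine hull; anti-Hadamard matrices

## 1. Introduction

The *routing and spectrum allocation* (RSA) problem models the use of a flexible optical network. An instance consists of a digraph $G=(V,E)$, a set $D$ of $n$ demands, and slots $0,\dots,\bar s-1$. Demand $d$ has a source $s(d)$, a different target $t(d)$, and an integer volume $v(d)\ge1$. It must receive a path and an interval of $v(d)$ slots, and demands whose paths share an arc must receive disjoint intervals.

When the paths are fixed, RSA becomes interval coloring. Marenco and Wagler showed that the associated *chromatic scheduling polytopes* pass from empty to low-dimensional to full-dimensional as the spectrum grows [7, 8]. Low-dimensional examples on short cycles and hardness results for the dimension go back to that line of work [6].

The DR-AOV formulation [2] has binary routing variables $y_{de}$, integer variables $l_d$ for the first slot of each demand, and binary ordering variables $x_{dd'}$ for $d\ne d'$. Its constraints are

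$$\sum_{e\in\delta^+(u)}y_{de}-\sum_{e\in\delta^-(u)}y_{de}=[u=s(d)]-[u=t(d)]\qquad(u\in V,\ d\in D),\tag{1}$$

$$x_{dd'}+x_{d'd}\ge y_{de}+y_{d'e}-1\qquad(d\ne d',\ e\in E),\tag{2}$$

$$l_d+v(d)\le l_{d'}+\bar s(1-x_{dd'})\qquad(d\ne d'),\tag{3}$$

$$0\le l_d\le\bar s-v(d)\qquad(d\in D).\tag{4}$$

The upper bound in (4) is printed as $\bar s-1$ in [3]. We use the bound required by the problem statement and by the symmetry theorem of [3]. The two agree for unit volumes.

Let $s_{\min}$ be the least feasible number of slots, let $\sigma=\bar s-s_{\min}$ be the number of *spare slots*, and let $\Delta=\max_d v(d)$. Bertero and Marenco [3, Theorem 3] give an equation system for the convex hull of the solutions when $\sigma\ge2\Delta$. They remark that the dimension is difficult to characterize for smaller $\sigma$.

In this work we ask whether their theorem can be extended to smaller $\sigma$ by adding further families of equations. The answer is summarized below.

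| Spare slots | Largest coefficient needed, in the worst case |
|---|---|
| $\sigma\ge2\Delta$ | $1$, by [3] |
| $\Delta\le\sigma<2\Delta$ | $n^{(1/2+o(1))n^2}$ |
| $0\le\sigma<\Delta$ | unbounded for each $n\ge4$ |

Thus the loss of one slot can create an equation whose coefficients match, in the leading term of the exponent, Hadamard's bound for $\binom n2$ variables.

Coefficients near Hadamard's bound are known for arbitrary sets of binary vectors, by the constructions of Håstad [5] and Alon and Vũ [1]; see also [13]. Those results do not apply directly here, because the solutions cannot be chosen freely. In our instances, each condition that we can prescribe says that the coefficients sum to zero over a rectangle. We use the Alon–Vũ matrices in the rows and the columns of a block simultaneously, and then connect many blocks in series. To realize the conditions in a network, we adapt the selector gadget of Slivkins [9].

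Section 2 states the main theorem and proves its upper bounds. Section 3 contains the constructions and the complexity result. Section 4 lists some open questions.

## 2. The DR-AOV polytope with spare slots

Let $P=P(G,D,\bar s)$ be the convex hull of the solutions of (1)–(4), with $\sigma\ge0$. A *route* of $d$ is a binary solution $y_d$ of (1). In an acyclic network, routes are paths. Throughout, *disjoint* routes or paths means arc-disjoint.

As in [3], let $E_d$ be the set of arcs used by $d$ in some solution. Let $L$ be the set of pairs of demands whose routes meet in every solution.

**Definition 1.** The *basic equations* are (1) together with

$$y_{de}=0\quad(e\notin E_d),\qquad x_{dd'}+x_{d'd}=1\quad(dd'\in L).$$

The *deficiency* of $P$ is the dimension of the affine space they define, minus $\dim P$.

**Definition 2.** Let $\kappa(P)$ be the least positive integer $K$ such that the affine hull of $P$ is defined by equations whose left-hand sides have integer coefficients in $[-K,K]$. Let $\kappa(n,\Delta,\sigma)$ be the supremum of $\kappa(P)$ over the instances with these parameters.

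**Theorem 1.** *Let $\Delta\ge1$.*

*(a) If $\sigma\ge2\Delta$, then $\kappa(n,\Delta,\sigma)=1$.*

*(b) If $\Delta\le\sigma<2\Delta$, then $\kappa(n,\Delta,\sigma)=n^{(1/2+o(1))n^2}$ as $n\to\infty$, uniformly in $\Delta$ and $\sigma$.*

*(c) If $0\le\sigma<\Delta$ and $n\ge4$, then $\kappa(n,\Delta,\sigma)=\infty$.*

Part (a) follows from [3, Theorem 3]. We recover it in Corollary 1, together with the upper bound in (b). The lower bounds are Theorems 4 and 5.

Suppose routes and intervals are given so that demands with overlapping intervals have disjoint routes. They extend to a solution through the *canonical* vector $x$, in which $x_{dd'}=1$ exactly when $l_d+v(d)\le l_{d'}$. The *mirror image* of a solution [3] replaces $l_d$ by $\bar s-v(d)-l_d$ and exchanges $x_{dd'}$ with $x_{d'd}$.

Fix a *base solution* that uses only the first $s_{\min}$ slots and has canonical $x$. Its mirror image within these slots is also a base solution. To *lift* $d$ is to set $l_d=s_{\min}$ and recompute the canonical $x$. If $\sigma\ge\Delta$, a lifted demand may take any route, and two lifted demands may take any disjoint routes.

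**Lemma 1.** *Let $\sigma\ge\Delta$. Then $dd'\in L$ if and only if $d$ and $d'$ have no disjoint routes. The basic equations in $y_d$ define the affine hull of all routes of $d$.*

*Proof.* Lifting proves the first assertion, and shows that $E_d$ is the union of all routes of $d$. By total unimodularity, the convex hull of the routes is given by (1) and $0\le y_d\le1$. Its affine hull is therefore given by (1) and the bounds that are always tight.

The tight lower bounds are basic equations. Suppose $y_{de}=1$ on all routes. Let $Y$ be the set of nodes reachable from $s(d)$ in $G-e$. Then $t(d)\notin Y$ and $\delta^+(Y)=\{e\}$, so (1) gives $y_{de}-y_d(\delta^-(Y))=1$. Hence no arc of $\delta^-(Y)$ lies in $E_d$, and $y_{de}=1$ follows from the basic equations. ∎

**Definition 3.** The *space of hidden equations* $U$ consists of the antisymmetric functions $\phi:D\times D\to\mathbb R$ that vanish outside the pairs of $L$ and satisfy

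$$\sum_{d\ne d'}\phi(d,d')\,x_{dd'}=0\quad\text{on }P.\tag{5}$$

We write $\phi(A,B)=\sum_{d\in A,\,d'\in B}\phi(d,d')$.

With $\Delta$ spare slots, these are the only equations that can be missing.

**Theorem 2.** *Let $\sigma\ge\Delta$, and let $\alpha^{\mathsf T}y+\beta^{\mathsf T}l+\gamma^{\mathsf T}x=\pi$ hold on $P$. Then $\phi(d,d')=(\gamma_{dd'}-\gamma_{d'd})/2$ belongs to $U$, and the given equation is the sum of (5) and a linear combination of basic equations. In particular, the deficiency of $P$ is $\dim U$.*

*Proof.* Sort the demands by their first slot in the base solution. Increasing $l_d$ by one on any suffix of this list, with $y$ and $x$ unchanged, preserves feasibility. Hence $\beta=0$.

Lifting $d$ and varying its route shows that $\alpha_d^{\mathsf T}y_d$ is constant on the routes of $d$. By Lemma 1, we may subtract basic equations and assume $\alpha=0$.

Let $dd'\notin L$. We claim that $\gamma_{dd'}=0$. If the base intervals of $d$ and $d'$ overlap, their base routes are disjoint. After lifting $d'$ on its base route, we may then change $x_{dd'}$ from $1$ to $0$, which proves the claim.

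Otherwise, by mirroring, assume that $d'$ lies below $d$ in the base solution. Let $x^0,x^d,x^{d'},x^{dd'}$ be the canonical vectors after lifting neither demand, one of them, or both on disjoint routes. Then $x^d+x^{d'}-x^0-x^{dd'}$ is the unit vector of the coordinate $dd'$. Again $\gamma_{dd'}=0$.

Thus $\gamma$ is supported on $L$, and its symmetric part comes from the basic equations. The left-hand side of (5) is consequently constant on $P$. Mirroring changes its sign, so the constant is zero.

Finally, every combination of basic equations has symmetric $x$-coefficients. Hence (5) is not such a combination for any $\phi\neq0$, and the deficiency is $\dim U$. ∎

**Corollary 1.** *If $\sigma\ge\Delta$, then $\kappa(P)\le n^{n^2/2}$. If $\sigma\ge2\Delta$, then the deficiency is zero and $\kappa(P)=1$.*

*Proof.* The space $U$ is the kernel of a matrix with $N=|L|\le n^2/2$ columns and entries $x_{dd'}-x_{d'd}=\pm1$. By Cramer's rule and Hadamard's inequality, it has an integer basis with entries of absolute value at most $N^{N/2}\le n^{n^2/2}$.

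If $\sigma\ge2\Delta$, start $d$ and $d'$ at the slots $s_{\min}$ and $s_{\min}+\Delta$, in both orders. The two canonical vectors differ only on this pair, so $\phi(d,d')=0$ for all $\phi\in U$. ∎

In the rest of the paper all volumes equal $\Delta$. A *$k$-layering* is an ordered partition of $D$ into $k$ possibly empty *classes*, together with routes that are pairwise disjoint within each class. A set of demands is *routable* if it admits pairwise disjoint routes. Let $\chi$ be the least $k$ for which a $k$-layering exists.

**Lemma 2.** *We have $s_{\min}=\chi\Delta$. Let $\Delta\le\sigma<2\Delta$. An antisymmetric function $\phi$ supported on $L$ belongs to $U$ if and only if $\phi(S,S')=0$ for every two classes of every $(\chi+1)$-layering. In that case,*

$$\phi(d,S)=0\quad\text{for every }d\in D\text{ and every class }S\text{ of a }\chi\text{-layering}.\tag{6}$$

*Proof.* Grouping the demands of a solution by $\lfloor l_d/\Delta\rfloor$ gives a $\lfloor\bar s/\Delta\rfloor$-layering $(S_c)$. Conversely, every such layering arises by starting class $c$ at slot $(c-1)\Delta$. This proves the first assertion.

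The left-hand side of (5) equals $\sum_{c<c'}\phi(S_c,S_{c'})$. Any two classes can be made consecutive, and exchanging them changes this sum by $\pm2\phi(S_c,S_{c'})$. This proves the criterion. To obtain (6), move $d$ into a new class of its own. ∎

## 3. Families of instances

A demand may follow any path of the network, including parts intended for other demands. We therefore begin with three acyclic gadgets for which we can control all paths.

### 3.1. Network gadgets

**The crossing network.** Consider a list divided into consecutive groups. Reverse the order of the groups, keeping the order within each group, by successive exchanges of neighbors from different groups.

Draw one directed track for each position of the list. For each exchange, merge the two tracks concerned into a single arc and then separate them again. Each track has an arc of its own before and after every exchange of the sequence. Every element of the list has an *input*, an *output*, and a *wire* that follows it from one to the other.

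**Lemma 3.** *Wires of the same group are disjoint. Two disjoint paths through the crossing network leave it in the same track order in which they entered.*

*Proof.* Elements of the same group are never exchanged. At any exchange, at most one of two disjoint paths is on the two tracks concerned, so it cannot move past the other path. ∎

**The selector.** A selector is specified by a sequence of *columns*, each of which is a sequence of *lanes*. This orders all lanes linearly.

The selector contains two directed paths, the *upper* and *lower rails*, each made of one segment per column. The segment of a column with $\ell$ lanes has $2\ell+1$ arcs, and its even-numbered arcs belong to the lanes, in order. Write $a_\lambda$ and $b_\lambda$ for the upper and lower arcs of lane $\lambda$. We add:

- one further arc at the start of the upper rail;
- for each lane, a *rung* from the head of $a_\lambda$ to the tail of $b_\lambda$;
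- for each column, a *skip arc* from the first node of its upper segment to the last node of its lower segment.

Lane $\lambda$ is entered at the tail of $a_\lambda$ and left at the head of $b_\lambda$. Its *straight path* consists of $a_\lambda$, the rung, and $b_\lambda$. A *guard path* runs from the start of the upper rail to the end of the lower rail. It *opens* a column if it uses the skip arc of that column.

**Lemma 4.** *(a) Any two guard paths meet. Straight paths are pairwise disjoint, and those of a column are disjoint from the guard path that opens it.*

*(b) A path that enters by lane $\lambda$ and leaves by lane $\lambda'$ has $\lambda\le\lambda'$, and is straight if $\lambda=\lambda'$. If it is disjoint from a guard path, then that guard path opens a column containing both $\lambda$ and $\lambda'$.*

*Proof.* Part (a) is immediate. The path in (b) starts with $a_\lambda$, changes rails once, and ends with $b_{\lambda'}$. This gives its first assertion.

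A guard path through the rung of lane $\mu$ contains all $a_\nu$ with $\nu\le\mu$ and all $b_\nu$ with $\nu\ge\mu$. Disjointness would give $\lambda'<\mu<\lambda$, which is impossible. So the guard path opens a column. It then contains all earlier upper segments and all later lower segments, which confines $\lambda$ and $\lambda'$ to that column. ∎

**The switch.** This gadget activates a set of constraints only when the main demands occupy all classes. Let $X=X_1\cup\dots\cup X_r$ be the *main demands*, where $r\ge2$, and put $k=r+2$.

Add $k$ demands called *switches*. Build the crossing network for the groups $X_1,\dots,X_r$ followed by the group of switches, and join the source of each of these demands to its input. Add a directed path $Q$. The source of each switch is also joined to the start of $Q$. Its target receives arcs from its output and from the end of $Q$.

All other demands are called *auxiliary*. Each has a private arc on $Q$, with an arc from its source to the tail and an arc from the head to its target. No other arcs enter or leave $Q$.

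In each use of this gadget, sources have no entering arcs and targets have no leaving arcs. Moreover, main routes pass from a main input to a main output, and no main output leads to the target of a switch.

**Lemma 5.** *(a) The demands outside $X$ form a routable set, and each has a route disjoint from all main routes.*

*(b) Suppose a layering has at most $k$ classes, each containing a main demand. Then it has exactly $k$ classes, and no auxiliary demand uses $Q$.*

*(c) If every $X_i$ is routable and $X$ cannot be divided into fewer than $r$ routable sets, then $\chi=r+1$.*

*Proof.* For (a), send the switches along their wires and the auxiliary demands along their private arcs. For the second assertion, use routes through $Q$.

For (b), Lemma 3 shows that a switch using the crossing network meets every main route. Hence each switch uses all of $Q$. The $k$ switches lie in different classes, so $Q$ is occupied in every class.

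For (c), part (a) gives $\chi\le r+1$. An $r$-layering would contradict (b). ∎

### 3.2. Prescribing the hidden equations

Let $X_1,\dots,X_r$ be disjoint ordered sets, each with at least three elements, where $r\geq 2$. Write $q_i$ and $p_i$ for the first and last elements of $X_i$. For $i<r$, call $p_i$ and $q_{i+1}$ *twins*. A *test* is a pair $(A,B)$ with $A\subseteq X_i$ and $B\subseteq X_j$ for some $i\ne j$.

**Theorem 3.** *Given tests $(A_\tau,B_\tau)$, $1\le\tau\le T$, with $T\ge1$, there is an acyclic network of size polynomial in $|X|+T$, with $|X|+O(r^2\log(2T))$ demands, that has the following property. If all volumes equal $\Delta$ and $\Delta\le\sigma<2\Delta$, then $U$ consists exactly of the antisymmetric functions $\phi$ supported on $X\times X$ that satisfy:*

- *(U1) $\phi$ vanishes on each $X_i\times X_i$, and $\phi(d,X_i)=0$ for all $d\in X$ and all $i$;*
- *(U2) $\phi(p_i,d)=\phi(q_{i+1},d)$ for all $d\in X$ and $i<r$;*
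- *(U3) $\phi(A_\tau,B_\tau)=0$ for all $\tau$.*

*Proof.* **Construction.** Start with the switch gadget, with $k=r+2$. For each $\tau$, partition $X$ into the sets

$$S_{\tau,c}=X_c\setminus(A_\tau\cup B_\tau)\ \ (c\le r),\qquad S_{\tau,r+1}=A_\tau,\qquad S_{\tau,r+2}=B_\tau .$$

Choose distinct subsets $Z_1,\dots,Z_T$ of a set $Z$ of size $\lceil\log_2T\rceil$. Call the pairs $\rho=(i,c)\in[r]\times[k]$ *roles*, and fix a cyclic permutation $\rho\mapsto\rho^+$ of all roles. Introduce auxiliary demands, called *tags*: one tag $g_\rho$ for each role, and one tag $g_{\rho,z}$ for each role and each $z\in Z$.

For each $i\le r$, build a selector with a column $(c,\tau)$ for every $c\in[k]$ and $\tau\in[T]$. This column has role $\rho=(i,c)$. It has one lane labeled by each element of

$$(S_{\tau,c}\cap X_i)\ \cup\ \{g_\rho\}\ \cup\ \{g_{\rho,z}:z\in Z_\tau\}\ \cup\ \{g_{\rho^+,z}:z\notin Z_\tau\}.$$

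A lane labeled by a main demand is entered from the output of that demand. A lane labeled by a tag is entered from the source of that tag. Every lane is left by an arc to the target of its label.

Each selector also receives $k$ auxiliary demands, called *guards*. Their sources are joined to the start of the upper rail, and the end of the lower rail is joined to their targets.

Finally, identify the targets of each pair of twins. Replace their sources by a common source with a single leaving arc, whose head is joined to both of their inputs. Twins now have the same routes, and any two of these routes meet. The network is acyclic and has the stated size.

**Main routes.** Let $X_i^+$ consist of $X_i$ and the twins of its elements. A main demand that uses selector $i$ leaves it by a lane labeled by itself or by its twin. Thus both the demand and the input it uses belong to $X_i^+$.

We claim that *disjoint main routes use the same selector*. Suppose they use selectors $i<j$. By Lemma 3, the route through selector $j$ has the earlier input. That input is no earlier than $p_i$, and the other is no later than $q_{i+1}$. So the inputs are $p_i$ and $q_{i+1}$, and both routes start with the common arc of these twins. This proves the claim.

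Each $X_i$ is routable along wires and straight paths. Choose $o_i\in X_i\setminus\{p_i,q_i\}$. By the claim, $o_1,\dots,o_r$ lie in different classes of every layering. Lemma 5 gives $\chi=r+1$, so Lemma 2 concerns $k$-layerings. By Lemmas 1 and 5, all pairs of $L$ lie within $X$.

**The conditions are necessary.** Let $\phi\in U$. Since $X_i$ is routable, $\phi$ vanishes on $X_i\times X_i$. Applying (6) to the layering $(X_1,\dots,X_r,D\setminus X)$ gives the rest of (U1). Exchanging $p_i$ and $q_{i+1}$ in this layering and applying (6) again gives (U2).

For (U3), fix $\tau$. In class $c$, put one switch, routed along $Q$, and one guard of each selector, opening the column $(c,\tau)$. Add the demands of $S_{\tau,c}$, routed along their wires and the straight paths of this column. Every tag labels a lane in some open column, so it can join the corresponding class. This is a $k$-layering, and Lemma 2 gives (U3).

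**The conditions are sufficient.** Let $\phi$ satisfy (U1)–(U3). By (U2), it is invariant under exchanging twins. It therefore vanishes on each $X_i^+\times X_i^+$, and by the claim it is supported on $L$. Consider a $k$-layering. We must show that $\phi$ vanishes on every pair of classes, and we may exchange twins in doing so.

*Case 1: some class contains no main demand.* Let $A$ be the set of main demands outside the classes of $o_1,\dots,o_r$. It lies within one class, hence within some $X_j^+$, so $\phi$ vanishes on $A\times A$.

The twins $p_i,q_{i+1}$ occupy two different places among $A$, the class of $o_i$, and the class of $o_{i+1}$. After exchanging twins if necessary, the class of each $o_i$ therefore meets $X$ in exactly $X_i\setminus A$. By (U1),

$$\phi(A,X_j\setminus A)=-\phi(A,A\cap X_j)=0,\qquad \phi(X_i\setminus A,X_j\setminus A)=\phi(A\cap X_i,A\cap X_j)=0 .$$

*Case 2: every class contains a main demand.* By Lemma 5, no guard or tag uses $Q$. By Lemma 4, each class contains exactly one guard of each selector, and every tag labels a lane in an open column.

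There are only $rk$ guards, and $g_\rho$ occurs only in columns of role $\rho$. Hence each role is opened by exactly one guard. Let $\tau(\rho)$ be the test index of its open column.

If $z\in Z_{\tau(\rho)}$, then $g_{\rho^+,z}$ is absent from the open column of role $\rho$. It must occur in that of role $\rho^+$, so $z\in Z_{\tau(\rho^+)}$. These inclusions run around a cycle. Thus all $\tau(\rho)$ equal a single index $\tau$.

In selector $i$, the classes consequently open the columns $(1,\tau),\dots,(k,\tau)$ in some order. Each element of $X_i$ labels a lane in exactly one of these columns. Twins lie in different classes, so they cannot leave by the same label. After exchanging twins, every main demand leaves by its own label.

Since the main demands of a class all use one selector, the classes meet $X$ in exactly the sets $S_{\tau,c}$. By (U1), the value of $\phi$ on any two of these sets is $0$ or $\pm\phi(A_\tau,B_\tau)$. It is zero by (U3). ∎

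### 3.3. A hidden equation with large coefficients

Alon and Vũ [1] proved that the largest absolute value of an entry of the inverse of an invertible $0/1$ matrix of order $m$ is $m^{(1/2+o(1))m}$.

Let $m\ge3$, and take an extremal matrix $M$ of order $m-1$. Permute its columns so that an extremal entry of $M^{-1}$ lies in the last row, say in column $j$. Then $R=[\,e_j\mid M\,]$ is a $0/1$ matrix of rank $m-1$. Its kernel is spanned by a vector $w\in\mathbb Q^m$ with

$$w_1=1,\qquad W:=|w_m|=m^{(1/2+o(1))m}.\tag{7}$$

Let $R_1,\dots,R_{m-1}\subseteq[m]$ be the supports of the rows of $R$.

The vector $w$ multiplies one value by $W$ using $m$ entries. The next lemma obtains almost $2m$ independent multiplications from $m^2$ entries.

**Lemma 6.** *An $m\times m$ matrix $\Gamma$ sums to zero on every rectangle $R_a\times R_b$ and satisfies $\Gamma_{11}=\Gamma_{1m}=\Gamma_{m1}=0$ if and only if*

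$$\Gamma=w\xi^{\mathsf T}+\eta w^{\mathsf T}\quad\text{with}\quad\xi_1=\xi_m=\eta_1=\eta_m=0.$$

*In that case, for $1<a<m$,*

$$\Gamma_{1a}=\xi_a,\quad\Gamma_{ma}=w_m\xi_a,\qquad\Gamma_{a1}=\eta_a,\quad\Gamma_{am}=w_m\eta_a.$$

*Proof.* The rectangle conditions say that $R\Gamma R^{\mathsf T}=0$. Their solution space has dimension $m^2-(m-1)^2=2m-1$. It contains the matrices $w\xi^{\mathsf T}+\eta w^{\mathsf T}$ with $\eta_1=0$, and these form a space of the same dimension. The three remaining conditions give $\xi_1=0$, $\xi_m=0$ and $\eta_m=0$, in turn. The last formulas follow by substitution. ∎

**Theorem 4.** *For every sufficiently large $n$, there is an acyclic network with $n$ demands and $n^{O(1)}$ arcs that has the following property. If all volumes equal $\Delta$ and $\Delta\le\sigma<2\Delta$, then $P$ has deficiency one and $\kappa(P)\ge n^{(1/2-o(1))n^2}$.*

*Proof.* Let $r\ge3$ be odd. Give the elements of each $X_i$ the labels

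$$q,\ 0,\ 1,\dots,m,\ \theta_1,\dots,\theta_5,\ o,\ p .$$

For $i<j$, view the restriction of $\phi$ to $X_i\times X_j$ as a matrix, called *block* $(i,j)$, whose cells are indexed by pairs of labels. We choose tests that connect the multiplications of Lemma 6 in series.

**The order of the blocks.** For $i=1,3,\dots,r-2$ in turn, list the blocks

$$(i,r),(i,r-1),\dots,(i,i+2),\ (i+1,i+2),\dots,(i+1,r).$$

This is a chain of $(r-1)^2/2$ distinct blocks. Consecutive blocks differ by one in one coordinate.

Condition (U2) equates cell $(p,0)$ of block $(i,j)$ with cell $(q,0)$ of block $(i+1,j)$. It also equates cell $(0,p)$ of block $(i,j)$ with cell $(0,q)$ of block $(i,j+1)$. For each step of the chain, call the two cells equated in this way the *exit* of the earlier block and the *entry* of the later one. The entry and exit of a block are different cells.

**Links.** Let $b\neq b'$. To *link* cell $(a,b)$ to cell $(a',b')$ through row $\theta$, use the three tests

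$$\{a,\theta\}\times\{b\},\qquad\{\theta\}\times\{b,b'\},\qquad\{\theta,a'\}\times\{b'\}.$$

They say that the two linked cells have opposite values, and they determine the two *relay cells* $(\theta,b)$ and $(\theta,b')$. Links through a column are defined symmetrically.

**Tests within a block.** In each block of the chain, impose the conditions of Lemma 6 on the cells $[m]\times[m]$. Each of these conditions is a test. Add the following links:

1. from the entry to $(1,2)$, through $\theta_4$;
2. from $(m,a)$ to $(1,a+1)$ for $2\le a\le m-2$, through row $\theta_1$ or $\theta_2$ according to the parity of $a$;
3. from $(m,m-1)$ to $(2,1)$, through row $\theta_3$;
4. from $(a,m)$ to $(a+1,1)$ for $2\le a\le m-2$, through column $\theta_1$ or $\theta_2$ according to the parity of $a$;
5. from $(m-1,m)$ to the exit, through $\theta_5$.

In links 1 and 5, use a row if the entry or exit lies in column $0$, and a column otherwise. Omit link 1 in the first block and link 5 in the last. All relay cells are distinct, and none involves the label $p$ or $q$.

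Finally, in all blocks, set to zero by a singleton test every cell that has not been mentioned and does not involve the label $o$.

**The solution space.** Apply Theorem 3 to these tests. By Lemma 6 and the links, the value of cell $(1,2)$ in the first block determines all cells not involving $o$. Condition (U1) says that each block has zero row and column sums, which determines the other cells. Thus $\dim U\le1$.

Conversely, give that first cell the value $1$ and follow the chain. Each parameter $\xi_a$ or $\eta_a$, each relay cell, and each entry or exit is assigned exactly once, so all tests hold. Complete each block in row and column $o$ so that (U1) holds.

It remains to check (U2). Apart from cells involving $o$, the only nonzero cells involving $p$ or $q$ are entries and exits, and these occur in the pairs required by (U2). So (U2) holds whenever $d$ is not labeled $o$. For $d$ labeled $o$, it then follows from (U1).

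Thus $U$ is spanned by a function $\phi$ with one entry equal to $1$. Each block of the chain multiplies the value by $\pm W^{2(m-2)}$, so another entry of $\phi$ has absolute value

$$K=W^{(m-2)(r-1)^2}.$$

By Theorem 2, the deficiency is one. Every integer system defining the affine hull therefore contains an equation with $\gamma_{dd'}-\gamma_{d'd}=\lambda\phi(d,d')$ for all $d\ne d'$ and some $\lambda\ne0$. The entry $1$ shows that $\lambda$ is an integer. Hence $\kappa(P)\ge K/2$.

**Choice of parameters.** There are $O(r^2m^2)$ tests and $r(m+9)+O(r^2\log(rm))$ demands. Take $r\sim\log n$ and $m=(1-o(1))n/r$ so that there are at most $n$ demands. Add demands on isolated arcs to reach $n$; this changes neither $\chi$ nor $U$. By (7),

$$\log K=\left(\tfrac12+o(1)\right)m^2r^2\log m=\left(\tfrac12+o(1)\right)n^2\log n .\qquad∎$$

### 3.4. Fewer than $\Delta$ spare slots

Below $\Delta$ spare slots, a demand can no longer be rerouted freely, and new equations may involve the routing variables. The next construction proves Theorem 1(c). It also shows that large coefficients can remain in the inequalities when more slots are available.

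**Theorem 5.** *For every $m\ge3$ there is an acyclic network with $O(m^2)$ arcs and four demands that has the following properties when all volumes equal $\Delta$.*

*(a) We have $s_{\min}=\Delta$, and $L=\emptyset$ for every $\bar s\ge\Delta$.*

*(b) If $0\le\sigma<\Delta$, then $\kappa(P)\ge m^{(1/2-o(1))m}$.*

*(c) For every $\sigma\ge0$, every integer system of equations and inequalities defining $P$ has a coefficient of absolute value at least $m^{(1/2-o(1))m}$.*

*The same holds for any fixed larger number of demands.*

*Proof.* Let $H$ be the bipartite graph with left nodes $u_0,\dots,u_{m-1}$ and right nodes $u_i^0,u_i^1$ for $i\in[m]$. Both $u_i^0$ and $u_i^1$ are adjacent to $u_{i-1}$ and $u_i$, where $u_m=u_0$. Give the edges $u_{i-1}u_i^b$ the sign $+$ and the edges $u_i^bu_i$ the sign $-$.

For $S\subseteq[m]$, let $C_S$ be the induced cycle that uses $u_i^1$ for $i\in S$ and $u_i^0$ for $i\notin S$. The signs alternate along it. Put $\mathcal C=\{C_\emptyset,C_{R_1},\dots,C_{R_{m-1}}\}$.

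Build a first selector with one column for each $C\in\mathcal C$, and a second with one column for each edge of $H$. Every column has two lanes. Demands $h_1$ and $h_2$ have as their routes the guard paths of the two selectors. Demands $f$ and $f'$ have a common source, joined to all lanes of the first selector. They have a common target, joined from all lanes of the second.

Add the nodes of $H$ to the network. In column $C$, join the first lane to the left nodes of $C$ and the second lane to its right nodes. For each edge $e$ of $H$, join its left end to the first lane of column $e$ and its right end to the second lane.

Suppose the four routes are disjoint. By Lemma 4, $h_1$ opens a column $C$ and $h_2$ opens a column $e$. In each selector, $f$ and $f'$ enter by different lanes and leave by different lanes, so both use straight paths. Hence both ends of $e$ lie on $C$. Since $C$ is induced, $e$ is an edge of $C$. Conversely, every pair $(C,e)$ with $e\in C$ gives disjoint routes, unique up to exchanging $f$ and $f'$. This proves (a).

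Let $F$ be the face of $P$ given by $x=0$. Its solutions are those with pairwise disjoint routes and $x=0$. If $\sigma<\Delta$, all intervals overlap and $F=P$. For any $\sigma$, the constraints of a description of $P$ that are tight on $F$ define the affine hull of $F$. It therefore suffices to bound the coefficients of integer systems defining this affine hull.

For $e=uu'\in C$, let $z(C,e)$ be the corresponding solution with $l=0$, $x=0$, and $f$ passing through the left end of $e$. Write

$$z(C,e)=\mu(C)+\varepsilon(C,u)+\varepsilon(C,u')+\nu(e).$$

Here $\varepsilon(C,u)$ records the use of the arc from column $C$ to $u$. The vectors $\mu(C)$ and $\nu(e)$ record the arcs used before and after these two arcs, including the routes of $h_1$ and $h_2$ respectively. Each $\nu(e)$ has $O(m)$ ones.

Let $a^{\mathsf T}z=a_0$ hold on $F$. Summing over the edges of $C$ with signs cancels $a_0$, $\mu$ and $\varepsilon$, and gives $\sum_{e\in C}\pm\,a^{\mathsf T}\nu(e)=0$. Put

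$$\zeta_i=\nu(u_{i-1}u_i^1)-\nu(u_i^1u_i)-\nu(u_{i-1}u_i^0)+\nu(u_i^0u_i).$$

Subtracting the identity for $C_\emptyset$ from that for $C_{R_j}$ gives $\sum_{i\in R_j}a^{\mathsf T}\zeta_i=0$ for every $j$. Therefore

$$a^{\mathsf T}\zeta_m=w_m\,a^{\mathsf T}\zeta_1.\tag{8}$$

We next exhibit a valid equation with $a^{\mathsf T}\zeta_1\ne0$. Give edge $u_{i-1}u_i^1$ the weight $\omega=w_i$, and give all other edges weight zero. The signed sum of $\omega$ vanishes on every $C\in\mathcal C$. So there are numbers $\pi_C(u)$ with $\omega(uu')=\pi_C(u)+\pi_C(u')$ on the edges of $C$. Writing $(C,u)$ for the arc from column $C$ to $u$, the equation

$$\sum_e\omega(e)\,y_{h_2,\mathrm{skip}(e)}-\sum_{C\in\mathcal C}\sum_{u\in C}\pi_C(u)\bigl(y_{f,(C,u)}+y_{f',(C,u)}\bigr)=0$$

holds on $F$. It has $a^{\mathsf T}\nu(e)=\omega(e)$, and hence $a^{\mathsf T}\zeta_1=1$.

Every integer system defining the affine hull of $F$ must therefore contain an equation with $|a^{\mathsf T}\zeta_1|\ge1$. By (8), this equation has $\|a\|_\infty\ge W/\|\zeta_m\|_1=\Omega(W/m)$. Now (7) gives (b) and (c). Further demands can be placed on isolated arcs without affecting the argument. ∎

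### 3.5. Computing the dimension

The basic equations depend on $L$, which is itself hard to compute [3]. We now show that the deficiency is a separate source of difficulty. Recall that $\Theta_2^p$ is the class of problems solvable in polynomial time with logarithmically many NP queries.

**Theorem 6.** *Fix $\Delta\ge1$ and $\Delta\le\sigma<2\Delta$. Consider instances on acyclic networks with all volumes equal to $\Delta$, with $s_{\min}=3\Delta$ and $\bar s=3\Delta+\sigma$, and with $L$ and the sets $E_d$ supplied in the input.*

*(a) Deciding whether the deficiency is zero is NP-complete, even if $|L|=4$.*

*(b) Deciding whether $\dim P$ is odd is $\Theta_2^p$-complete.*

*Proof.* Affinely independent solutions certify a lower bound on $\dim P$. This gives membership in (a), and binary search gives membership in (b).

Let $J$ be an instance of the arc-disjoint paths problem in an acyclic digraph, which is NP-complete [4, 10]. Subdivide each arc, and add three demands whose only route is its first half. The resulting demands have a $4$-layering if and only if $J$ is feasible. Indeed, in a $4$-layering each arc carries at most one original demand. Conversely, disjoint paths can share one class while the added demands use the other three.

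Give each of these demands a new source and target, joined to the old ones. Make them the auxiliary demands of a switch gadget with $X_1=\{a,a'\}$ and $X_2=\{b,b'\}$, in which the main outputs are the main targets. By Lemmas 1, 3 and 5, we have $\chi=3$ and $L=\{ab,ab',a'b,a'b'\}$. The sets $E_d$ are found by reachability.

By (6), every element of $U$ is a multiple of the antisymmetric function $\phi_0$ with

$$\phi_0(a,b)=\phi_0(a',b')=1,\qquad\phi_0(a,b')=\phi_0(a',b)=-1.$$

A $4$-layering violates the criterion of Lemma 2 for $\phi_0$ exactly when the four main demands lie in different classes. By Lemma 5, such a layering exists only if the auxiliary demands have a $4$-layering avoiding $Q$. If they do, one main demand and one switch on $Q$ can be added to each class. So the deficiency is $0$ if $J$ is feasible, and $1$ otherwise. This proves (a).

For (b), take the disjoint union of these networks for a list of instances $J$. Layerings of the components can be combined independently, so the deficiency is the number of infeasible instances. For an NP-complete problem, deciding the parity of the number of yes-instances in a list is $\Theta_2^p$-complete [11, 12].

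The dimension of the space defined by the basic equations is computable in polynomial time. Adding a demand on an isolated arc raises it by the odd number $2|D|+1$ and preserves the deficiency. We can therefore arrange that $\dim P$ is odd exactly when the number of feasible instances is odd. ∎

## 4. Concluding remarks

The equation system of [3] cannot be extended to $2\Delta-1$ spare slots by adding equations with small coefficients. Half of the spare slots assumed there still suffice to confine all missing equations to the pairs of $L$. In particular, $\Delta$ spare slots are enough for that system when $L=\emptyset$. Within this restricted form, however, a single missing equation can need coefficients of size $n^{(1/2-o(1))n^2}$.

Our lower bounds use alternative routes, so they do not settle the corresponding question for chromatic scheduling polytopes. We also leave open whether Theorem 1(c) holds for two or three demands, and whether smaller coefficients suffice on restricted networks such as rings.

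## References

[1] Alon, N., Vũ, V.H., 1997. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. Journal of Combinatorial Theory, Series A 79, 133–160.

[2] Bertero, F., Bianchetti, M., Marenco, J., 2018. Integer programming models for the routing and spectrum allocation problem. TOP 26, 465–488.

[3] Bertero, F., Marenco, J., 2025. An initial polyhedral study of the DR-AOV formulation for the routing and spectrum allocation problem. Procedia Computer Science 273, 102–109.

[4] Even, S., Itai, A., Shamir, A., 1976. On the complexity of timetable and multicommodity flow problems. SIAM Journal on Computing 5, 691–703.

[5] Håstad, J., 1994. On the size of weights for threshold gates. SIAM Journal on Discrete Mathematics 7, 484–492.

[6] Marenco, J., 2005. Chromatic scheduling polytopes coming from the bandwidth allocation problem in point-to-multipoint radio access systems. Ph.D. thesis, Universidad de Buenos Aires.

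[7] Marenco, J., Wagler, A., 2006. On the combinatorial structure of chromatic scheduling polytopes. Discrete Applied Mathematics 154, 1865–1876.

[8] Marenco, J., Wagler, A., 2007. Chromatic scheduling polytopes coming from the bandwidth allocation problem in point-to-multipoint radio access systems. Annals of Operations Research 150, 159–175.

[9] Slivkins, A., 2010. Parameterized tractability of edge-disjoint paths on directed acyclic graphs. SIAM Journal on Discrete Mathematics 24, 146–157.

[10] Vygen, J., 1995. NP-completeness of some edge-disjoint paths problems. Discrete Applied Mathematics 61, 83–90.

[11] Wagner, K.W., 1987. More complicated questions about maxima and minima, and some closures of NP. Theoretical Computer Science 51, 53–80.

[12] Wagner, K.W., 1990. Bounded query classes. SIAM Journal on Computing 19, 833–846.

[13] Ziegler, G.M., 2000. Lectures on 0/1-polytopes, in: Polytopes: Combinatorics and Computation, DMV Seminar 29, Birkhäuser, pp. 1–41.
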